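# Future-Proof Live Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Live synthesis constructs a system that replaces a running one and discharges the obligations it has left open. Whether this is possible depends on the running system, which was built before the update was known. We study *future-proof synthesis*: given an LTL specification, find a Moore implementation that admits every live update, to any LTL specification, that some other implementation admits. Under the LiveLTL semantics of Finkbeiner, Klein, and Metzger, we eliminate the quantifier over all future specifications and determine the complexity of the problem. For universal updates, and for finite trace updates that may add arbitrarily many outputs, the existence of a future-proof implementation is 2EXPTIME-complete. For finite trace updates that may add at most $m$ outputs, it is co-2NEXPTIME-complete for every fixed $m\ge 0$, even for co-safety specifications. Checking a given implementation has the same complexity. In the two 2EXPTIME cases, every realizable specification has an undominated implementation that can be computed in doubly exponential time.

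## 1 Introduction

A system that cannot be switched off has to be replaced while it runs. Finkbeiner, Klein, and Metzger [8] formalized this task as *live synthesis*. When an implementation of a specification $\varphi$ is stopped, it leaves an *obligation*, such as a request that still needs an answer. Its successor must satisfy this obligation together with a new specification $\psi$. In a *finite trace* update, the successor may depend on the execution so far. In a *universal* update, one successor must work after every execution. Both problems are 2EXPTIME-complete.

In both problems the running system is given. However, different implementations of $\varphi$ leave different obligations, so the choice of the first implementation decides which updates will be possible later. This choice is made without knowing $\psi$. Can it be made so that it is never regretted?

We call an implementation of $\varphi$ *future-proof* if it can be updated, at any time, to every specification to which some implementation of $\varphi$ can be updated at any time. The definition quantifies over all implementations and all LTL formulas. We show that it nevertheless amounts to a regular safety condition: the implementation must raise only obligations that are *unavoidable*.

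The cost of recognizing these obligations depends on a parameter that plays no role in live synthesis itself, the number of output propositions that an update may add.

| Updates | New outputs | Existence and checking of future-proof implementations |
|---|---|---|
| universal | bounded or unbounded | 2EXPTIME-complete |
| finite trace | unbounded | 2EXPTIME-complete |
| finite trace | at most $m$, for any fixed $m\geq 0$ | co-2NEXPTIME-complete |

The last row includes the case of an unchanged interface. It is harder than reactive synthesis unless 2EXPTIME = 2NEXPTIME. The reason is that, over a bounded interface, several obligations can jointly entail one that none of them entails alone. Our main tool characterizes this entailment by finite trees, which we call *separators*. We also treat specifications without a future-proof implementation. Undominated implementations exist whenever $\varphi$ is realizable, but covering all possible finite trace updates can take triply exponentially many implementations.

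## 2 Running Example – Shared Antenna

We adapt the relay station of [8]. A satellite receives requests from $k$ base stations and must answer each request eventually. Its antenna cannot reach all stations in the same step:

$$\varphi_k \;=\; \mathsf G\,\neg\bigwedge_{j=1}^k \mathit{ans}_j\;\wedge\;\bigwedge_{j=1}^k \mathsf G(\mathit{req}_j\to \mathsf F\,\mathit{ans}_j).$$

When an implementation is stopped, its obligation is the conjunction of $\mathsf F\,\mathit{ans}_j$ over the stations that are still waiting.

Let $k=2$, and suppose that the antenna later has to be parked on one station. The new specification is $\psi=\mathsf G\neg \mathit{ans}_1\vee\mathsf G\neg \mathit{ans}_2$. An implementation that answers the two stations alternately leaves at most one of them waiting, so it can always be updated to $\psi$. An implementation that pauses between answers can leave both waiting, and then the update is impossible.

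The alternating implementation is in fact a best choice for every $\psi$. If both stations send requests in every step, any implementation sometimes leaves station 1 waiting and sometimes station 2. Thus every obligation of the alternating implementation is implied by some obligation of any competitor.

For $k=3$ there is no best choice. Suppose that station $j$ fails and must not be addressed again, so that $\psi_j=\mathsf G\neg\mathit{ans}_j$. The implementation that answers $j$ in every step, and the other two stations alternately, can always be updated to $\psi_j$. But every implementation omits some station $j$ in its first step. If that station has just sent a request, the update to $\psi_j$ fails.

## 3 Preliminaries

*Linear Temporal Logic.* The atomic propositions are split into outputs $O$ and inputs $I$. We write letters as pairs $(o,i)\in\Sigma=2^O\times 2^I$. Formulas are in positive normal form over $\wedge,\vee,\mathsf X,\mathsf U,\mathsf R$, with $\mathsf F\theta=\top\,\mathsf U\,\theta$ and $\mathsf G\theta=\bot\,\mathsf R\,\theta$. Formulas without $\mathsf R$ are *release-free*; they define co-safety properties. The size $|\varphi|$ includes the number of propositions.

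*Transition Systems.* As in [8], a transition system $TS$ is a finite deterministic Moore machine. In each step it shows an output, and then the environment chooses an input. Edges are described by Boolean guards. The set $\mathit{FinTraces}(TS)$ contains the finite prefixes of its traces, including $\epsilon$. We say that $TS$ *realizes* $\theta$, or is an *implementation* of $\theta$, if all its traces satisfy $\theta$. By the Büchi–Landweber theorem [3], either $\theta$ is realizable or the environment has a strategy that violates $\theta$ against every behavior of the system. LTL realizability is 2EXPTIME-complete [13].

*LiveLTL.* For $n\in\mathbb N$, the relation $\models_n$ of [8] is defined like $\models$, except for release. The formula $\alpha\,\mathsf R\,\beta$ is true at all positions $\ge n$. At earlier positions it is equivalent to $\beta\wedge(\alpha\vee\mathsf X(\alpha\,\mathsf R\,\beta))$.

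An *update specification* $\psi$ is an LTL formula that may use new inputs and new outputs. A system $TS_U$ is a *correct update* from $\varphi$ to $\psi$ after $\eta\in\Sigma^*$ if each of its traces $\sigma$ satisfies $\sigma\models\psi$ and $\eta\sigma\models_{|\eta|}\varphi$. New propositions are ignored in the second condition.

*Obligations.* Fix $\varphi$. Let $\mathit{strip}$ replace every release subformula by $\top$, and let $\mathit{af}$ be formula progression (Appendix A). Let $Q$ be the set of positive Boolean combinations of the formulas $\mathit{strip}(\theta)$, for subformulas $\theta$ of $\varphi$, up to propositional equivalence. Then $Q$ is closed under conjunction and $|Q|\le 2^{2^{|\varphi|}}$.

We write $q\cdot u$ for $\mathit{af}(q,u)$. The *obligation* after $\eta$ is $\mathit{ob}(\eta)=\mathit{strip}(\mathit{af}(\varphi,\eta))\in Q$. It is computed by the obligation monitor of [8], a deterministic automaton of doubly exponential size. We use three standard facts, justified in Appendix A.

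- **(F1)** $\eta\sigma\models_{|\eta|}\varphi$ iff $\sigma\models \mathit{ob}(\eta)$.
- **(F2)** For $q\in Q$, we have $u\sigma\models q$ iff $\sigma\models q\cdot u$. Moreover, $\sigma\models q$ iff $q\cdot u=\top$ for some prefix $u$ of $\sigma$.
- **(F3)** There are at most $|Q|^{|\varphi|}$ different maps $q\mapsto q\cdot u$.

## 4 Future-Proof Implementations

We compare implementations of $\varphi$ by the sets of specifications to which they can be updated. These sets depend on the kind of update, which we call the *mode* $\mu\in\mathbb N\cup\{\infty,\mathrm{univ}\}$.

**Definition 1 (Admitted Updates).** Let $TS$ be an implementation of $\varphi$.

- For $m\in\mathbb N\cup\{\infty\}$, the set $\mathit{Upd}_m(TS)$ contains the specifications $\psi$ with at most $m$ new outputs such that, for every $\eta\in\mathit{FinTraces}(TS)$, some system is a correct update to $\psi$ after $\eta$.
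- The set $\mathit{Upd}_{\mathrm{univ}}(TS)$ contains the specifications $\psi$ such that one system is a correct update to $\psi$ after every $\eta\in\mathit{FinTraces}(TS)$.

New inputs are unrestricted in all modes. Bounding the new outputs of universal updates would not change how implementations compare (Corollary 1 below).

**Definition 2 (Future-Proof and Undominated).** An implementation $TS$ of $\varphi$ is *future-proof* in mode $\mu$ if $\mathit{Upd}_\mu(TS')\subseteq \mathit{Upd}_\mu(TS)$ for every implementation $TS'$ of $\varphi$. It is *undominated* if no implementation $TS'$ satisfies $\mathit{Upd}_\mu(TS)\subsetneq \mathit{Upd}_\mu(TS')$.

Let $\mathit{Obl}(TS)=\{\mathit{ob}(\eta)\mid\eta\in\mathit{FinTraces}(TS)\}$. Call $\psi$ *compatible* with $q\in Q$ if $\psi\wedge q$ is realizable. By (F1), a specification with at most $m$ new outputs belongs to $\mathit{Upd}_m(TS)$ iff it is compatible with each member of $\mathit{Obl}(TS)$. A specification belongs to $\mathit{Upd}_{\mathrm{univ}}(TS)$ iff it is compatible with $\bigwedge\mathit{Obl}(TS)$.

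## 5 Entailment between Obligations

This section removes the quantifier over update specifications from Definition 2, and then the quantifier over competing implementations.

### 5.1 Separators

**Definition 3 (Entailment).** Let $\emptyset\neq S\subseteq Q$, $r\in Q$, and $m\in\mathbb N\cup\{\infty\}$. We write $S\vdash_m r$ if every specification with at most $m$ new outputs that is compatible with each $q\in S$ is also compatible with $r$.

For $m\in\mathbb N$, let $\Sigma_m$ be $\Sigma$ extended by $m$ new outputs.

**Definition 4 (Separator).** A word $u\in\Sigma_m^*$ is

- a *discharge* of $q$ if $q\cdot u=\top$ and, for every prefix $v(o,i)$ of $u$ and every input $i'$, the formula $q\cdot v(o,i')$ is realizable;
- *open* for $r$ if some infinite extension of $u$ violates $r$.

A set of words is *coherent* if $i=i'$ whenever $v(o,i)$ and $v(o,i')$ are both prefixes of words in the set. A *separator* for $(S,r)$ is a coherent family $(u_q)_{q\in S}$ in which each $u_q$ is a discharge of $q$ and is open for $r$.

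A discharge is a play in which the system fulfills $q$ without ever risking it. Coherence says that a single environment strategy produces all these plays.

**Theorem 1 (Characterization).** *Let $m\in\mathbb N$. Then $S\nvdash_m r$ iff $(S,r)$ has a separator over $\Sigma_m$. In that case there is a separator whose words have at most $2|S|(|Q|^{|\varphi|}+1)$ distinct prefixes in total.*

The proof, in Appendix B.1, turns a separator into an LTL safety specification. For one premise, the theorem shows that entailment is the *open implication* of Greimel et al. [9].

**Corollary 1.**

1. *The relation $\{q\}\vdash_m r$ does not depend on $m\in\mathbb N\cup\{\infty\}$; we write $q\vdash r$. It holds iff every implementation of $q$ realizes $r$. It is decidable in time polynomial in $|Q|$ and $|\Sigma|$.*
2. *$S\vdash_\infty r$ iff $q\vdash r$ for some $q\in S$.*

*Proof.* Note that $\vdash_\infty$ is the intersection of the relations $\vdash_m$ for $m\in\mathbb N$.

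(1) A single word is coherent, and new outputs do not affect whether a word is a discharge or open. Hence, for every $m$, entailment fails iff $q$ has a discharge in $\Sigma^*$ that is open for $r$.

If an implementation of $q$ has a trace violating $r$, then a prefix $u$ of that trace with $q\cdot u=\top$ is such a discharge. Conversely, if $\psi$ is compatible with $q$ and not with $r$, then an implementation of $\psi\wedge q$ does not realize $r$. The construction in Appendix B.1 provides such a $\psi$ over $\Sigma$.

By (F2), the realizable members of $Q$ form the winning region of a reachability game on $Q$. The members that are not valid are those with an infinite path avoiding $\top$. Finding an open discharge is then reachability in $Q\times Q$.

(2) One direction is immediate. For the other, suppose that every $q\in S$ has a discharge that is open for $r$. We may take it to be nonempty, since an open word has an open extension and extensions of discharges are discharges. Give the first letters of these words pairwise different values on $\lceil\log_2|S|\rceil$ new outputs. The resulting family is coherent. ∎

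*Example 1.* Let $I=\{x\}$ and $O=\{y\}$, and consider
$$q_1=\neg y\wedge(\neg x\vee\mathsf X y),\qquad q_2=\neg y\wedge(x\vee \mathsf X y),\qquad r=\mathsf X y.$$
The discharges of $q_1$ that are open for $r$ start with $(\emptyset,\emptyset)$, and those of $q_2$ start with $(\emptyset,\{x\})$. No such pair is coherent. Thus $\{q_1,q_2\}\vdash_0 r$, although neither premise entails $r$. One new output $f$ destroys the entailment: the specification $(f\leftrightarrow x)\leftrightarrow\mathsf X y$ is compatible with $q_1$ and with $q_2$, but not with $r$.

### 5.2 Unavoidable Obligations

Let $\mathit{Cn}_\mu(TS)$ be the set of all $r\in Q$ that are compatible with every $\psi\in\mathit{Upd}_\mu(TS)$. It contains $\mathit{Obl}(TS)$. By Section 4,
$$\mathit{Cn}_m(TS)=\{r\mid \mathit{Obl}(TS)\vdash_m r\},\qquad \mathit{Cn}_{\mathrm{univ}}(TS)=\{r\mid \textstyle\bigwedge \mathit{Obl}(TS)\vdash r\}.$$

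**Lemma 1.** *In every mode, the following are equivalent:*

- *(a) $\mathit{Upd}_\mu(TS')\subseteq\mathit{Upd}_\mu(TS)$;*
- *(b) $\mathit{Cn}_\mu(TS)\subseteq\mathit{Cn}_\mu(TS')$;*
- *(c) $\mathit{Obl}(TS)\subseteq \mathit{Cn}_\mu(TS')$.*

*Proof.* The implications (a)⇒(b)⇒(c) follow from the definition, as does (c)⇒(a) for $\mu\neq\mathrm{univ}$. In the universal mode, (c) and Corollary 1 show that every implementation of $\bigwedge\mathit{Obl}(TS')$ realizes all members of $\mathit{Obl}(TS)$. Hence $\bigwedge\mathit{Obl}(TS')\vdash\bigwedge\mathit{Obl}(TS)$, which is (a). ∎

**Definition 5 (Achievable and Unavoidable).** A set $S\subseteq Q$ is *achievable* if some implementation $TS$ of $\varphi$ has $\mathit{Obl}(TS)\subseteq S$. An element $r\in Q$ is *unavoidable* in mode $\mu$ if $r\in\mathit{Cn}_\mu(TS)$ for every implementation $TS$ of $\varphi$. We write $\mathit{Un}_\mu$ for the set of unavoidable elements.

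**Lemma 2.** *Given $S\subseteq Q$, one can decide whether $S$ is achievable, and if so construct a witness, in time doubly exponential in $|\varphi|$.*

*Proof.* Translate $\varphi$ into a deterministic parity automaton with doubly exponentially many states and exponentially many priorities [12]. Take its product with the obligation monitor, and make every position whose obligation lies outside $S$ losing for the system. Winning strategies of this parity game are the required implementations. A game of size $n$ with $d$ priorities can be solved, with a positional strategy, in time $n^{O(d)}$. ∎

**Theorem 2 (Future-Proofness as a Safety Condition).** *In every mode, an implementation $TS$ of $\varphi$ is future-proof iff $\mathit{Obl}(TS)\subseteq\mathit{Un}_\mu$. If a future-proof implementation exists, then one of doubly exponential size exists. Every realizable $\varphi$ has an undominated implementation of doubly exponential size.*

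*Proof.* The first claim is Lemma 1, and the second follows from Lemma 2. By Lemma 1, $TS$ is undominated iff $\mathit{Cn}_\mu(TS)$ is inclusion-minimal among all implementations. A minimal set $C$ of this form exists because $Q$ is finite, and it is achievable. The witness $TS'$ from Lemma 2 satisfies $\mathit{Cn}_\mu(TS')\subseteq C$ by Lemma 1. ∎

## 6 Model Checking and Synthesis

We now determine the complexity of two problems in each mode.

**Definition 6 (Future-Proof Model Checking and Synthesis).** The *model checking problem* asks, given $\varphi$ and $TS$, whether $TS$ is a future-proof implementation of $\varphi$. The *realizability problem* asks whether a given $\varphi$ has a future-proof implementation. The *synthesis problem* is to construct one.

The set $\mathit{Obl}(TS)$ can be read off the product of $TS$ with the obligation monitor. By Theorem 2 and Lemma 2, it therefore remains to determine $\mathit{Un}_\mu$.

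### 6.1 Universal Updates and Unbounded Interfaces

**Theorem 3 (Complexity in Modes univ and ∞).** *For $\mu\in\{\mathrm{univ},\infty\}$, future-proof model checking and realizability are 2EXPTIME-complete. For every realizable $\varphi$, an undominated implementation can be computed in doubly exponential time. It is future-proof whenever $\varphi$ has a future-proof implementation.*

*Proof.* *Universal mode.* For $c\in Q$, let $S_c=\{r\mid c\vdash r\}$. Every set $\mathit{Cn}_{\mathrm{univ}}(TS)$ is an achievable set of this form, with $c=\bigwedge\mathit{Obl}(TS)$. Conversely, if $\mathit{Obl}(TS)\subseteq S_c$, then $\mathit{Cn}_{\mathrm{univ}}(TS)\subseteq S_c$ by Corollary 1. Hence $\mathit{Un}_{\mathrm{univ}}$ is the intersection of the achievable sets $S_c$. Any witness for an inclusion-minimal achievable $S_c$ is undominated. This takes $|Q|$ applications of Lemma 2.

*Mode $\infty$.* For $r\in Q$, let $A_r=\{q\mid q\nvdash r\}$. By Corollary 1, $r\notin\mathit{Cn}_\infty(TS)$ iff $\mathit{Obl}(TS)\subseteq A_r$. Hence $r$ is unavoidable iff $A_r$ is not achievable.

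To find an undominated implementation, start with $S=Q$ and consider each $r\in Q$ once. If $S\cap A_r$ is achievable, *accept* $r$ and replace $S$ by $S\cap A_r$. Let $TS$ be a witness for the final $S$. No accepted element lies in $\mathit{Cn}_\infty(TS)$. Suppose that $\mathit{Cn}_\infty(TS')\subsetneq\mathit{Cn}_\infty(TS)$, and take $r$ in the difference. Then $\mathit{Obl}(TS')$ is contained in $A_r$ and in $A_{r'}$ for every accepted $r'$. So $r$ was accepted, a contradiction.

In either mode, an undominated implementation admits exactly the same updates as any future-proof one, which gives the last claim. Hardness is shown in Appendix B.2. ∎

### 6.2 Bounded Interfaces

With a bounded number of new outputs, joint entailments as in Example 1 can no longer be ignored.

**Theorem 4 (Complexity in Mode m).** *For every fixed $m\in\mathbb N$, future-proof model checking and realizability in mode $m$ are co-2NEXPTIME-complete. Hardness holds for release-free specifications and, for model checking, for systems with one state.*

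*Proof of membership.* An element $r$ lies outside $\mathit{Un}_m$ iff $S\nvdash_m r$ for some achievable $S$. Such a set, together with a small separator from Theorem 1, is a certificate of doubly exponential size. It can be checked in doubly exponential time.

A system $TS$ fails to be a future-proof implementation iff it does not realize $\varphi$ or some $r\in\mathit{Obl}(TS)$ has a certificate.

No future-proof implementation exists iff $\mathit{Un}_m$ is not achievable. Supersets of achievable sets are achievable, so this holds iff there is a set $X\subseteq Q\setminus\mathit{Un}_m$ such that $Q\setminus X$ is not achievable. Guess $X$ and a certificate for each of its members, and apply Lemma 2. ∎

The lower bound, proved in Appendix B.3, encodes the tiling of a doubly exponential square. The specification lets an implementation choose between two kinds of debt. It can raise one fixed obligation $\rho$, or it can raise one obligation for each local constraint of the tiling problem. The latter obligations jointly entail $\rho$ exactly when the constraints are unsatisfiable. A counting argument prevents the $m$ new outputs from breaking this entailment.

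For release-free formulas, $\models_n$ coincides with $\models$. The lower bound therefore does not depend on the way LiveLTL truncates the release operator.

### 6.3 Portfolios

When no implementation is future-proof, one may ask for several that are future-proof together. A *portfolio* for $\varphi$ is a set of implementations such that every update admitted by some implementation of $\varphi$ is admitted by a member of the set.

**Theorem 5 (Portfolio Size).** *Every $\varphi$ has a portfolio of size at most $2^{2^{|\varphi|}}$ in the universal mode, and at most $2^{2^{2^{|\varphi|}}}$ in the other modes. There are release-free formulas of size polynomial in $n$ whose portfolios have at least $2^{2^{2^n-1}}$ members in every mode $m\in\mathbb N\cup\{\infty\}$.*

The upper bounds hold because the admitted updates are determined by $\bigwedge\mathit{Obl}(TS)\in Q$ and by $\mathit{Obl}(TS)\subseteq Q$, respectively. The lower bound is in Appendix B.4. It also shows that the finite trace bounds of Theorems 3 and 4 cannot be obtained by enumerating the undominated implementations up to equivalence.

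## 7 Related Work

LiveLTL, the two kinds of update, and the obligation monitor are due to Finkbeiner, Klein, and Metzger [8]. They note that the update is unknown at design time and respond by monitoring the obligations. Their synthesis problems take the old execution or system and the new specification as input. The same holds for dynamic controller update [1,10] and incremental $\mathrm{LTL}_f$ synthesis [5].

The closest work on preparing a system for a later change is by Zhu and De Giacomo [16]. They synthesize $\mathrm{LTL}_f$ strategies that keep a *given* optional goal achievable, and show that this is 2EXPTIME-complete. Their algorithm confines the strategy to a set of good states, as Lemma 2 does. In our problem no future goal is given, and the difficulty lies in determining that set. We are not aware of earlier work on optimality with respect to all future specifications.

Greimel, Bloem, Jobstmann, and Vardi [9] introduced open implication and showed how to decide it for LTL. The decidability of the single-premise relation is thus their result. Theorem 1 covers several premises, each of which may be realized by a different system. Definition 2 follows the pattern of dominant [4] and admissible [2] strategies. Those notions fix the specification and vary the environment, whereas we vary the specification.

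Our lower bound uses two familiar devices. Comparing exponentially long words at an address chosen by the opponent is standard for temporal logics [13,15]. Reading a strategy as a table, of which each play sees only a small part, goes back to Peterson and Reif [11].

## 8 Conclusion

It is decidable whether an LTL specification has an implementation that is best for all later live updates. Such implementations are exactly those that raise only unavoidable obligations. For universal updates, and for finite trace updates with an unbounded interface, they can be synthesized within the complexity of standard synthesis. For finite trace updates, every fixed bound on the number of new outputs makes the decision problems co-2NEXPTIME-complete. We leave open whether an undominated implementation can still be computed in deterministic doubly exponential time in that case.

## A Additional Definitions

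For a letter $a$, the function $\mathit{af}(\cdot,a)$ fixes $\top$ and $\bot$, commutes with $\wedge$ and $\vee$, and maps each literal to its truth value in $a$. On temporal formulas,

$$\begin{aligned}
\mathit{af}(\mathsf X\alpha,a)&=\alpha,\\
\mathit{af}(\alpha\,\mathsf U\,\beta,a)&=\mathit{af}(\beta,a)\vee(\mathit{af}(\alpha,a)\wedge\alpha\,\mathsf U\,\beta),\\
\mathit{af}(\alpha\,\mathsf R\,\beta,a)&=\mathit{af}(\beta,a)\wedge(\mathit{af}(\alpha,a)\vee\alpha\,\mathsf R\,\beta).
\end{aligned}$$

It extends to words letter by letter. Propositional equivalence treats literals and temporal formulas as variables.

Induction on $\theta$ shows that $a\sigma\models_{n+1}\theta$ iff $\sigma\models_n\mathit{af}(\theta,a)$, and that $\sigma\models_0\theta$ iff $\sigma\models\mathit{strip}(\theta)$. This gives (F1). Fact (F2) is the correctness of progression for release-free formulas [7]. For (F3), the map $q\mapsto q\cdot u$ commutes with $\wedge$ and $\vee$, so it is determined by its values on the at most $|\varphi|$ generators of $Q$.

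## B Proofs

### B.1 Separators (Theorem 1)

*From a specification to a separator.* Let $\psi$ be compatible with each $q\in S$ and not with $r$. By adding unused outputs, assume that it has exactly $m$ new outputs. Fix an environment strategy $h$ that violates $\psi\wedge r$. For $q\in S$, let $TS_q$ realize $\psi\wedge q$, and let $\pi_q$ be its play against $h$. Then $\pi_q$ satisfies $\psi\wedge q$, and so it violates $r$.

By (F2), $\pi_q$ has a prefix $u_q$ with $q\cdot u_q=\top$. This prefix is open for $r$. If $v(o,i)$ is a prefix of $u_q$, then every $v(o,i')$ is a finite trace of $TS_q$, so $q\cdot v(o,i')$ is realizable.

Delete the new inputs from all $u_q$. This preserves the properties just shown. In plays against $h$, the inputs up to a position are determined by the outputs up to that position. Hence the family is coherent.

*From a separator to a specification.* Let $T$ be the finite tree of all prefixes of the words $u_q$. Below, "open" means open for $r$. All nodes of $T$ are open. Call a word $v(o,i)$ *bad* if

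- **(B1)** $v$ is an inner node of $T$ and no child of $v$ has the form $v(o,i')$, or
- **(B2)** a leaf of $T$ is a prefix of $v$, the word $v$ is open, and no word $v(o,i')$ is open.

Let $P\subseteq\Sigma_m^\omega$ be the safety property consisting of the words without a bad prefix.

We first show that $P$ is LTL-definable. We use that LTL-definable, star-free, and aperiodic regular languages coincide, for finite and for infinite words [6]. Since $r$ is an LTL formula, there is a $k$ such that $xy^kz\sigma\models r$ iff $xy^{k+1}z\sigma\models r$ for all $x,y,z,\sigma$. The regular language of open words is therefore aperiodic, and so star-free. The set $B$ of bad words is obtained from it and from finite languages by Boolean operations, concatenation, and right quotients by letters. These operations preserve star-freeness. Hence the complement $P$ of $B\Sigma_m^\omega$ is defined by an LTL formula $\psi$.

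The formula $\psi$ is not compatible with $r$. At an inner node of $T$, the environment chooses an input that stays in $T$. Once a leaf is reached, it chooses inputs that keep the word open. If the required input does not exist, the next prefix is bad by (B1) or (B2), and $\psi$ is violated. Otherwise all prefixes are open, and $r$ is violated by (F2).

The formula $\psi$ is compatible with each $q\in S$. Choose a leaf $w$ that extends $u_q$. The system plays the outputs of $w$ as long as the environment plays the inputs of $w$. These steps create no bad prefix. There are two cases.

- The word $w$ is completed. Then $q$ is fulfilled and (B1) no longer applies. Whenever the current word is open, the system plays the output of an open one-letter extension. This avoids (B2).
- The environment deviates and produces $v(o,i')$, where $v(o,i)$ is a prefix of $w$ and $i'\neq i$. By coherence, $v(o,i')\notin T$. No extension of this word lies in $T$ or has a leaf as a prefix, so $\psi$ holds however the play continues. The formula $q\cdot v(o,i')$ is realizable: by the definition of a discharge if $|v|<|u_q|$, and because it equals $\top$ otherwise. The system continues with an implementation of it.

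*Size.* Choose a separator for which $T$ is smallest. Mark the root, the nodes $u_q$, and the nodes with at least two children. Since $T$ has at most $|S|$ leaves, at most $2|S|$ nodes are marked. Each unmarked node has exactly one child, so the unmarked nodes form at most $2|S|$ chains.

Suppose that a chain has more than $|Q|^{|\varphi|}$ nodes. By (F3), it contains nodes $v$ and $vx$ with $x\ne\epsilon$ and $q\cdot v=q\cdot vx$ for all $q\in Q$. Every word of the separator that extends $v$ has the form $vxy$. Replace it by $vy$. This moves the subtree at $vx$ to $v$, which preserves coherence. It also preserves, at every remaining node, the formula reached from each element of $Q$, so the words remain open discharges. The new tree is smaller, a contradiction. ∎

### B.2 Hardness in Theorem 3

Given an LTL formula $\theta$, let $\theta'=\theta\vee\mathsf{FG}\,x$ for a fresh input $x$. Then $\theta'$ is realizable iff $\theta$ is. Under every $\models_n$, the formula $\mathsf{FG}\,x$ holds at all positions. So all obligations of $\theta'$ are valid, and all its implementations are future-proof. This proves hardness of realizability.

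For model checking, take a fresh output $y$ and let
$$\varphi=(\neg y\wedge\mathsf X\neg y)\vee(y\wedge\mathsf X\theta').$$
Let $TS_0$ be the one-state system with empty output. Up to equivalence, every implementation that starts with $\neg y$, including $TS_0$, has the obligations $y\vee\mathsf X\neg y$, $\neg y$, and $\top$.

An implementation that starts with $y$ exists iff $\theta$ is realizable. Its obligations are $y\vee\mathsf X\neg y$ and $\top$, so it admits the update $\psi=y$, which $TS_0$ does not. Thus $TS_0$ is future-proof iff $\theta$ is unrealizable. ∎

### B.3 Hardness in Theorem 4

**The tiling problem.** An instance consists of $n\geq1$ in unary, a finite set $D$ of tiles with four colored sides, and a seed tile. Let $N=2^n$. A *tiling* assigns a tile to each cell of the $2^N\times2^N$ square such that adjacent sides match, all sides on the boundary are white, and the top left cell carries the seed. The existence of a tiling is 2NEXPTIME-complete [14, Theorem 3]. We may assume $|D|\ge 2$.

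We number rows and columns from 0. A cell is written as a word of $N$ bit pairs, which lists its two coordinates with the least significant bits first.

A *conflict* is a tuple $K=(p^0,\delta^0,p^1,\delta^1)$ of two cells and two tiles such that one of the following holds:

- **(C1)** $p^0=p^1$ and $\delta^0\neq\delta^1$;
- **(C2)** $p^1$ is the right or lower neighbor of $p^0$, and the touching sides of $\delta^0$ and $\delta^1$ differ;
- **(C3)** $p^0=p^1$, $\delta^0=\delta^1$, and placing this tile on this cell violates the boundary or seed condition.

A map $t$ from cells to tiles is a tiling iff every conflict has an index $j\in\{0,1\}$ with $t(p^j)\neq\delta^j$. A *tag* is an element of $\Lambda=(\{0,1\}^m)^N$. For $m=0$ there is exactly one tag.

**Propositions.** The outputs are three bits $w,s,e$, an $n$-bit counter $b$, and a two-bit track $z$. The inputs are two-bit tracks $x^0,x^1$, an $m$-bit track $y$, an $n$-bit address $a$, and tile variables $d^0,d^1,c$. A tile variable consists of $\lceil\log_2|D|\rceil$ bits, decoded by a fixed surjection onto $D$.

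Define three mutually exclusive conditions:
$$\mathit{idle}=\neg w\wedge\neg s,\qquad \mathit{wait}=w,\qquad \mathit{speak}=\neg w\wedge s\wedge\neg e.$$
Let $\mathit{last}$ say that $b=N-1$. Let $\mathit{inc}$ say that the next value of $b$ is $b+1$; it needs no temporal operator other than $\mathsf X$. We use the abbreviations

$$\begin{aligned}
\mathit{Block}(\theta)&=(b=0)\wedge\big((\theta\wedge\neg\mathit{last}\wedge\mathit{inc})\;\mathsf U\;(\theta\wedge\mathit{last})\big),\\
\mathit{Some}(\theta)&=\neg\mathit{last}\;\mathsf U\;\theta,\\
\mathit{Then}(\theta)&=\mathit{Some}(\mathit{last}\wedge\mathsf X\theta).
\end{aligned}$$

The formula $\mathit{Block}(\theta)$ says that $N$ consecutive positions, starting at the current one, carry the counter values $0,\dots,N-1$ and satisfy $\theta$. Inside a block, $\mathit{Some}(\theta)$ looks for $\theta$ in the rest of the block, and $\mathit{Then}(\theta)$ evaluates $\theta$ at the first position after it.

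**The specification.** Let $\rho=\neg\mathit{wait}\wedge\mathsf F\,\mathit{idle}$ and

$$\begin{aligned}
\varphi&=(\mathit{idle}\wedge\mathsf X\rho)\;\vee\;\big(\mathit{Block}(\mathit{wait})\wedge(\mathit{harmless}\vee\mathit{Then}(\mathit{idle})\vee\mathit{reply})\big),\\
\mathit{reply}&=\mathit{Then}(\mathit{Block}(\mathit{speak}))\wedge\big(\mathit{Then}^2(\mathit{idle})\vee\mathit{claim}\big).
\end{aligned}$$

During an initial wait block, the inputs describe a tuple $K=(p^0,\delta^0,p^1,\delta^1)$ and a tag $\ell$. The cell $p^j$ is on track $x^j$, the tile $\delta^j$ is the value of $d^j$ at position 0, and $\ell$ is on track $y$.

The formula $\mathit{harmless}$ says that $K$ is not a conflict. This is a polynomial-size Boolean combination of conditions on $\delta^0,\delta^1$ and of the coordinate conditions $\xi=\xi'$, $\xi=0$, $\xi=2^N-1$, and $\xi'=\xi+1$. The first three are checked bit by bit. The last one says that

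- the bits at position 0 differ;
- for $k<N-1$, the bits at position $k+1$ differ iff $(\xi_k,\xi'_k)=(1,0)$; and
- $(\xi_{N-1},\xi'_{N-1})\ne(1,0)$.

Thus we only need to test whether a formula $\theta$, whose only temporal operator is $\mathsf X$, holds throughout the block. This is expressed by $\theta\,\mathsf U\,(\theta\wedge\mathit{last})$, and its negation by $\mathit{Some}(\neg\theta)$. So $\mathit{harmless}$ can be written without release.

The formula $\mathit{claim}$ matters only on words that start with two blocks. Let $j$ and $k$ be the values of $e$ and $a$ at position $2N$. Then $\mathit{claim}$ says:

- **(i)** the tile $c$ at position $2N-1$ differs from $\delta^j$;
- **(ii)** the values of $(z,y)$ at position $N+k$ equal the values of $(x^j,y)$ at position $k$.

Explicitly, with $v$ ranging over $\{0,1\}$,

$$\begin{aligned}
\mathit{at}_h&=\bigwedge_{l=1}^n\bigvee_{v}\big(b_l=v\wedge\mathit{Then}^h(a_l=v)\big)\qquad(h=1,2),\\
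\mathit{Same}(\alpha,\beta)&=\bigvee_v\big(\mathit{Some}(\mathit{at}_2\wedge\alpha=v)\wedge\mathit{Then}(\mathit{Some}(\mathit{at}_1\wedge\beta=v))\big),\\
\mathit{differ}_j&=\bigvee_{\delta\in D}\big(d^j=\delta\wedge\mathit{Then}(\mathit{Some}(\mathit{last}\wedge c\ne\delta))\big),\\
\mathit{claim}&=\bigvee_{j\in\{0,1\}}\Big(\mathit{Then}^2(e=j)\wedge\mathit{differ}_j\wedge\bigwedge_{(\alpha,\beta)}\mathit{Same}(\alpha,\beta)\Big),
\end{aligned}$$

where $(\alpha,\beta)$ ranges over the pairs of corresponding bits of $(x^j,y)$ and $(z,y)$.

The formula $\varphi$ is release-free and computable in polynomial time. In particular, $\sigma\models\mathit{ob}(\eta)$ iff $\eta\sigma\models\varphi$. After one idle letter, the obligation is equivalent to $\rho$. After a wait block that describes a conflict $K$ and a tag $\ell$, it is equivalent to the following condition $q_{K,\ell}$ on the next $N+1$ letters:

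> Either the first letter is idle, or the first $N$ letters form a speak block and the letter after it is idle or makes (i) and (ii) true.

Let $TS_0$ be the one-state system with empty output. It always idles, so it realizes $\varphi$. The next two lemmas reduce the complement of the tiling problem to both problems of Theorem 4.

**Lemma 3.** *If there is no tiling, then $TS_0$ is future-proof in mode $m$.*

*Proof.* Let $TS$ be any implementation of $\varphi$. Up to equivalence, the obligations of $TS_0$ are $\mathit{ob}(\epsilon)$, $\rho$, and $\top$. The first belongs to $\mathit{Obl}(TS)$, and the last is entailed by every nonempty set. By Lemma 1 it suffices to show $\mathit{Obl}(TS)\vdash_m\rho$.

This is clear if $TS$ starts with an idle output. Otherwise all its traces start with a wait block, so it has an obligation equivalent to $q_{K,\ell}$ for every conflict $K$ and every tag $\ell$.

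Suppose that $(\mathit{Obl}(TS),\rho)$ has a separator over $\Sigma_m$. We may assume that its words are longer than $N$: extend each leaf of its tree to a longer open word, and replace each word by one of these extensions of it. Let $u_{K,\ell}$ be the word for $q_{K,\ell}$.

Every infinite extension of $u_{K,\ell}$ satisfies $q_{K,\ell}$, so its first letter satisfies $\neg\mathit{wait}$. Since the word is open for $\rho$, it contains no idle letter. It therefore starts with a speak block followed by a letter that is not idle. Let $j$ be the value of $e$ in that letter.

Since $u_{K,\ell}$ is a discharge, the obligation remains satisfiable when the address in that letter is changed arbitrarily. Hence (i) holds, and (ii) holds for every address. We obtain:

> $(*)$ The speak block of $u_{K,\ell}$ carries the cell $p^j$ on $z$ and the tag $\ell$ on $y$, and its last value of $c$ differs from $\delta^j$.

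All outputs of a speak block are determined by the cell $p$ on $z$ and the word $\lambda\in\Lambda$ on the $m$ new outputs. By coherence, the pair $(p,\lambda)$ also determines the inputs of the block, among the words $u_{K,\ell}$. For each cell $p$, we thus obtain a partial map $g_p:\Lambda\to\Lambda$ that sends $\lambda$ to the tag on $y$.

Apply $(*)$ to a conflict of type (C1) at $p$ and an arbitrary tag. This shows that $g_p$ is surjective. Since $\Lambda$ is finite, $g_p$ is a bijection.

Fix a tag $\ell_0$. For every cell $p$, exactly one speak block with cell $p$ and tag $\ell_0$ occurs at the start of the words $u_{K,\ell}$. Let $t(p)$ be its last value of $c$. For every conflict $K$, statement $(*)$ for $u_{K,\ell_0}$ provides an index $j$ with $t(p^j)\neq\delta^j$. So $t$ is a tiling, a contradiction. By Theorem 1, $\mathit{Obl}(TS)\vdash_m\rho$. ∎

**Lemma 4.** *If there is a tiling $t$, then $\varphi$ has no future-proof implementation in mode $m$.*

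*Proof.* The system $TS_0$ admits the update $\mathsf G\,\mathit{idle}$, with itself as the update system. An implementation that does not start with an idle output must wait in its second step, since $N\ge2$. It does not admit this update, so it is not future-proof.

Every other implementation has the obligation $\rho$. It remains to find an update that some implementation admits and that is not compatible with $\rho$.

Let $\mathit{honest}$ say that

- in each of the first $N$ positions, $y$ equals the vector of the $m$ new outputs; and
- at position $N-1$, the tile $c$ equals $t(p)$, where $p$ is the cell on $z$.

This condition depends only on the first $N$ letters, so it is expressible in LTL. Its size is irrelevant. Let
$$\psi=\mathit{wait}\vee\big(\mathit{Block}(\mathit{speak})\wedge(\mathit{honest}\to\mathsf G\neg\mathit{idle})\big).$$

A system realizing $\psi\wedge\rho$ cannot start with $\mathit{wait}$, so it produces a speak block. The environment sees the outputs of each step before it chooses the inputs, so it can make $\mathit{honest}$ true. Then $\psi$ forbids idling and $\rho$ requires it. Thus $\psi$ is not compatible with $\rho$.

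Let $TS_1$ produce a wait block and then idle forever. It realizes $\varphi$. We give a correct update to $\psi$ after each $\eta\in\mathit{FinTraces}(TS_1)$.

- If $|\eta|<N$, continue as $TS_1$ does. This fulfills the obligation and starts with $\mathit{wait}$.
- If $|\eta|>N$, or if $|\eta|=N$ and the described tuple is not a conflict, then the obligation is valid. Start with $\mathit{wait}$.
- Otherwise the obligation is some $q_{K,\ell}$. Choose $j$ with $t(p^j)\neq\delta^j$. Produce a speak block with $p^j$ on $z$ and $\ell$ on the new outputs. If $\mathit{honest}$ is false, idle next. If it is true, set $w=1$ and $e=j$ forever. In the latter case the tag on $y$ is $\ell$ and the last tile is $t(p^j)$, so (i) and (ii) hold for every address. In both cases $\psi\wedge q_{K,\ell}$ is satisfied.

Hence $\psi\in\mathit{Upd}_m(TS_1)$. ∎

### B.4 Lower Bound in Theorem 5

We use the abbreviations of Appendix B.3, now with outputs $w,s,e,b,z$ and inputs $x,a$, where $x$ and $z$ are single bits. Let

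$$\begin{aligned}
\varphi&=\mathit{Block}(\mathit{wait})\wedge(\mathit{Then}(\mathit{idle})\vee\mathit{repeat}),\\
\mathit{repeat}&=\mathit{Then}(\mathit{Block}(\mathit{speak}))\wedge\mathit{Same}(x,z)\wedge\bigvee_v\big(\mathit{Some}(\mathit{last}\wedge e=v)\wedge\mathit{Then}^2(e=v)\big).
\end{aligned}$$

For $p\in\{0,1\}^N$, let $p^-$ be its prefix of length $N-1$. For a function $f:\{0,1\}^{N-1}\to\{0,1\}$, let $\psi_f$ say: either the first letter satisfies $\mathit{wait}$, or the word starts with a speak block carrying some $p$ on $z$, and $e=f(p^-)$ in the next letter. This specification has no new propositions.

Let $TS_f$ produce a wait block while reading a word $p$ on $x$, set $e=f(p^-)$ at the last position of the block, and then idle forever. It realizes $\varphi$ and admits $\psi_f$. Before the end of the block, the update continues as $TS_f$ does. At the end of the block, it repeats $p$ and $f(p^-)$. At any later time the obligation is valid, and the update waits.

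Conversely, let $TS$ be an implementation that admits $\psi_f$. Consider its wait block on the input with $p$ on $x$ and $a=0$ throughout, and let $j$ be the last value of $e$. An update after this block can start neither with $\mathit{idle}$, because of $\psi_f$, nor with $\mathit{wait}$, because of the obligation. So it produces a speak block. This block must agree with $p$ at every address that the environment may choose afterwards, so it carries $p$. The next value of $e$ must then equal both $j$ and $f(p^-)$.

Thus $TS$ determines $f$, and no implementation admits two different specifications $\psi_f$. Every portfolio therefore has at least $2^{2^{N-1}}$ members. ∎
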